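\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\RR}{\mathrm{RR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Among I.I.D.\ Log-Concave Risks, Uniform Risks Maximize\\ Disagreement Between Effect Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a stratifying factor strengthens or weakens an effect can depend on the effect measure. Shannin and Brumback showed that six measures (two relative risks, two cumulative hazard ratios, the risk difference, and the odds ratio) agree with probability $5/6$ when the four underlying risks are independent and uniform on $(0,1)$. We show that this is a worst case. If the risks are independent draws from any one log-concave density on $(0,1)$, the probability is at least $5/6$, with equality only for the uniform density. The uniform density is also the unique worst case in this class for every number $k\ge2$ of strata: the six measures rank all $k$ strata alike with probability at least $C_{k+1}/(k+1)!$, where $C_n$ is the $n$th Catalan number. The proof rests on a pointwise inequality for smooth positive log-concave densities: in a stratum where exposure raises the risk, the reciprocals of the two relative risks have cross-ratio at least $2$. Unimodality is not enough, since it allows the probability for two strata to approach $2/3$.
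\end{abstract}

\noindent\textbf{Keywords:} Relative Risks $\cdot$ Effect-Measure Modification $\cdot$ Log-Concavity $\cdot$ Cross-Ratio $\cdot$ Catalan Numbers

\section{Introduction}

The subpopulation that responds most to a treatment on one scale may respond least on another. [1--4] Consider a stratum with risk $p$ under control and risk $q$ under exposure. Its effect can be summarized by the relative risk ($\RR=q/p$), the other relative risk ($\RR^*=\frac{1-p}{1-q}$), the cumulative hazard ratios ($\mathrm{HR}=\frac{\log(1-q)}{\log(1-p)}$ and $\mathrm{HR}^*=\frac{\log p}{\log q}$), the risk difference ($\mathrm{RD}=q-p$), or the odds ratio ($\mathrm{OR}=\RR\cdot\RR^*$). Effect measures \emph{agree} on a collection of strata if they put those strata in the same order. Shannin and Brumback proved that if RR and RR* are both strictly larger in one stratum than in another, then so are the remaining four measures. [2] Agreement of all six is therefore a question about the two relative risks.

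Existing estimates of how often measures agree rely mostly on uniform risks. Brumback and Berg computed the volume on which RR, OR, and RD agree by Monte Carlo integration. [1] Shannin and Brumback found the exact probability $5/6$ for two strata. They cautioned that their sampling model is unrealistic, and they simulated two alternatives, both of which gave more agreement. [2] Ding and VanderWeele, comparing how homogeneous different measures are, likewise used uniform risks and noted that other distributions may be more relevant. [5] Trying distributions one at a time cannot tell us where $5/6$ sits among the possibilities. We ask instead: \emph{which distribution of risks makes effect measures disagree most often?}

We answer this for independent risks with a common log-concave density, meaning a density whose logarithm is concave on an interval outside which the density vanishes. This class contains every beta distribution with both parameters at least $1$, as well as truncated normal and exponential distributions and uniform distributions on subintervals. Its members can be highly skewed and can describe rare or common outcomes. The answer is the uniform $(0,1)$ distribution, and it is the same for every number of strata. Thus $5/6$ is a sharp lower bound for the whole class. It is the first term of a sequence $5/3!,\ 14/4!,\ 42/5!,\ldots$ of sharp bounds whose numerators are Catalan numbers. We also obtain sharp bounds for agreement about only the most affected strata.

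The paper is organized as follows: Section \ref{Geometry} describes agreement in terms of nested triangles. Section \ref{CrossRatio} introduces the cross-ratio and evaluates it for uniform risks. Section \ref{Cases} shows that the bound can fail without any one of our assumptions. Section \ref{Theorem} states and proves the theorem. Its key step is an inequality for triangles, which Appendix A proves with the help of a one-dimensional lemma in Appendix B.

\section{The Two Relative Risks as Coordinates}\label{Geometry}

We regard a stratum as a point $P=(p,q)$ of the open unit square, as in a L'Abb\'e plot or Rothman diagram. [6] We call it \emph{harmful} if $q>p$ and \emph{protective} if $q<p$. Unless we say otherwise, all risks are independent with a common density $f$ on $(0,1)$, so ties have probability zero. A \emph{random harmful stratum} then has density $2f(x)f(y)$ on $0<x<y<1$.

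\subsection{The Causal Powers}

For a harmful stratum, set
\[
s=1-\frac1{\RR}=\frac{q-p}{q},\qquad t=1-\frac1{\RR^*}=\frac{q-p}{1-p}.
\]
These are the usual formulas for the probability of necessity and for the probability of sufficiency, or generative causal power. [2, 7, 8] They increase with RR and RR*, respectively. The map $(p,q)\mapsto(s,t)$ takes the harmful strata bijectively onto $(0,1)^2$, with inverse
\begin{equation}\label{inverse}
q=\frac{t}{s+t-st},\qquad p=(1-s)q.
\end{equation}

\subsection{The Triangle Below a Stratum}

For harmful strata, write $Q\prec P$ if both relative risks are smaller at $Q$ than at $P$. Contours of RR are lines through $(0,0)$, and contours of RR* are lines through $(1,1)$. Hence $Q\prec P$ exactly when $Q$ lies inside the triangle $T(P)$ with vertices $(0,0)$, $(1,1)$, and $P$. Define
\[
Z(P)=2\iint_{T(P)}f(x)f(y)\,dx\,dy.
\]
This is the probability that a random harmful stratum $Q$ satisfies $Q\prec P$. As a function of $(s,t)$, it is the joint distribution function of the two causal powers. We also allow the corner $P=(0,1)$, where $Z=1$ and every harmful $Q$ satisfies $Q\prec P$.

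We will need one more quantity, which measures how unevenly $f$ is spread between the two risks:
\[
B(P)=\frac1{q-p}\int_p^q(2x-p-q)f(x)\,dx.
\]

\subsection{Opposite Directions of Effect}

Let $\pi_k$ be the probability that the six measures agree on $k$ random strata. Let $a_j$ be the same probability for $j$ random harmful strata, with $a_0=a_1=1$.

Each stratum is harmful with probability $1/2$, independently of the other strata and of its own unordered pair of risks. Both relative risks put every harmful stratum above every protective one. Exchanging $p$ and $q$ inverts both relative risks, so $a_j$ is also the probability of agreement on $j$ protective strata. Therefore
\begin{equation}\label{mix}
\pi_k=2^{-k}\sum_{j=0}^k\binom kj a_j\,a_{k-j}.
\end{equation}

\section{The Cross-Ratio}\label{CrossRatio}

With subscripts denoting partial derivatives, the \emph{cross-ratio} of $Z$ is
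\[
\frac{Z\,Z_{st}}{Z_s\,Z_t}.
\]
This is the local measure of association of Clayton and Oakes, applied to the pair $(1/\RR,1/\RR^*)$. [9, 10] It equals $1$ for independent variables, and larger values indicate stronger positive association.

Suppose that $f$ is uniform. The triangle $T(P)$ has area $(q-p)/2$, so \eqref{inverse} gives
\[
Z=q-p=\frac1{1/s+1/t-1}.
\]
In other words, the identity expressing RD through the two relative risks [2, equation (1)] is also the joint distribution function of the causal powers. It is a Clayton copula. Since $(1/Z)_{st}=0$, its cross-ratio equals $2$ everywhere.

Given $Q\prec P$, the point $Q$ is uniform in $T(P)$. The ratio $Z(Q)/Z(P)$ is one of its barycentric coordinates, so it has density $2(1-z)$ on $(0,1)$. For uniform risks and every integer $m\ge0$, we conclude that
\begin{equation}\label{uniform}
\E\big[Z(Q)^m\,\one\{Q\prec P\}\big]=\frac{2}{(m+1)(m+2)}\,Z(P)^{m+1}.
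\end{equation}
We will show that log-concavity turns this identity into a lower bound.

\section{Case Studies: When Agreement Falls Below 5/6}\label{Cases}

\subsection{Four Sorted Risks}\label{Sorted}

Sort the risks of two harmful strata as $x_1<x_2<x_3<x_4$. The three ways to pair them into strata are equally likely, independently of the sorted values. The nested pairing, $(x_1,x_4)$ and $(x_2,x_3)$, always gives agreement. In either of the other pairings, the stratum containing $x_4$ has the larger RR exactly on the event $D$ below, and the larger RR* exactly on $D^*$:
\[
D=\{x_1x_4>x_2x_3\},\qquad D^*=\{(1-x_1)(1-x_4)<(1-x_2)(1-x_3)\}.
\]
We use a simple fact in the spirit of van Zwet's convex transformations. [11] If $\psi$ is increasing and strictly convex and $y_1<y_2<y_3<y_4$, then
\begin{equation}\label{convex}
y_4-y_3\ge y_2-y_1\quad\Longrightarrow\quad\psi(y_4)-\psi(y_3)>\psi(y_2)-\psi(y_1).
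\end{equation}
Taking $y_i=\log x_i$ and $\psi(y)=-\log(1-e^y)$ shows that $D\subseteq D^*$. By \eqref{mix},
\begin{equation}\label{two}
\pi_2=1-\tfrac13\big(\Pr(D^*)-\Pr(D)\big).
\end{equation}

\subsection{Beta Distributions}

Let each risk be $W^{1/\lambda}$, where $W$ is uniform on $(0,1)$. This is the $\mathrm{Beta}(\lambda,1)$ distribution, which is log-concave exactly when $\lambda\ge1$. We show that $\pi_2<5/6$ for every $\lambda<1$.

In terms of the sorted uniform variables $w_i$, the event $D$ does not depend on $\lambda$. The event $D^*$ says that $\psi_\lambda(w_4)-\psi_\lambda(w_3)>\psi_\lambda(w_2)-\psi_\lambda(w_1)$, where $\psi_\lambda(w)=-\log(1-w^{1/\lambda})$. With $z=1/w$,
\[
\frac{\psi_\lambda'(w)}{\psi_1'(w)}=\frac1\lambda\cdot\frac{z-1}{z^{1/\lambda}-1}.
\]
For $\lambda<1$ this is strictly increasing in $w$, so $\psi_\lambda$ is an increasing, strictly convex function of $\psi_1$. By \eqref{convex}, the event $D^*$ for this $\lambda$ contains the event $D^*$ for uniform risks. It also contains a neighborhood of each quadruple at which the latter's defining inequality is an equality. So its probability is strictly larger, and \eqref{two} gives $\pi_2<5/6$.

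\subsection{Unimodal Distributions}\label{Unimodal}

For any density, $j$ harmful strata have nested intervals $(p,q)$ with probability $2^jj!/(2j)!$, because exactly one of the equally likely pairings of $2j$ points is nested. Nested strata agree, so \eqref{mix} gives
\begin{equation}\label{free}
\pi_k\ge k!\sum_{j=0}^k\frac1{(2j)!\,(2k-2j)!}=\frac{2^{2k-1}k!}{(2k)!}.
\end{equation}

This bound cannot be improved for unimodal densities. Let each risk be $\exp(-n^{1+W})$, where $n\ge2$. Its density is proportional to $1/(x\log(1/x))$, which decreases on its support. With probability tending to one as $n\to\infty$, any two of the $2k$ values of $-\log x$ differ by a factor greater than $2$.

On that event, any four sorted risks satisfy $x_1<x_2^2<x_2x_3$, so $D$ fails. They also satisfy $x_2+x_3<2x_4^2<x_4$, so
\[
(1-x_1)(1-x_4)<1-x_2-x_3<(1-x_2)(1-x_3)
\]
and $D^*$ holds. Hence two strata with the same direction of effect agree only if they are nested, and $\pi_k$ tends to the right side of \eqref{free}. For two strata the limit is $2/3$.

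\subsection{Unequal or Dependent Risks}\label{Dependent}

Let control risks be uniform on $(0,\varepsilon)$ and exposed risks uniform on $(1-\varepsilon,1)$, all independently. With probability tending to one as $\varepsilon\to0$, RR orders two strata by their control risks alone and RR* orders them by their exposed risks alone. The probability of agreement tends to $1/2$.

Alternatively, take independent strata in which $p$ is uniform and $q=p+\delta$ modulo $1$. Every risk is then uniform. With probability $(1-\delta)^2$, two strata both have risk difference $\delta$. They then disagree, because $\RR=1+\delta/p$ decreases in $p$ while $\RR^*=1+\delta/(1-p-\delta)$ increases. The probability of agreement tends to $0$ with $\delta$.

\section{Theorem: If Risks Are I.I.D.\ and Log-Concave, then Effect Measures Agree at Least as Often as for Uniform Risks.}\label{Theorem}

\textbf{Theorem.} \emph{Let $k\ge2$, and let the $2k$ risks of $k$ strata be independent with a common log-concave density $f$ on $(0,1)$.}
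\begin{itemize}
\item[(a)] \emph{The six effect measures agree on all $k$ strata with probability}
\[
\pi_k\ge\frac{C_{k+1}}{(k+1)!},\qquad\text{\emph{where}}\quad C_n=\frac1{n+1}\binom{2n}n.
\]
\item[(b)] \emph{Let $1\le r\le k$. Given that all $k$ strata are harmful, the six measures list the same $r$ most affected strata, in the same order, with probability at least}
\[
\frac{2^r\,(k-r+1)!}{(k+1)!}.
\]
\end{itemize}
\emph{In each bound, equality holds if and only if $f$ is the uniform $(0,1)$ density.}

\medskip
We call $f$ \emph{smooth} if it is positive and continuously differentiable on $[0,1]$. We first treat smooth densities and then pass to the limit.

\subsection{If $f$ is smooth and log-concave, then the cross-ratio is at least 2.}\label{Pointwise}

We prove the stronger statement that, at every harmful stratum,
\begin{equation}\label{cross}
2Z_sZ_t\le(Z-B^2)\,Z_{st}.
\end{equation}

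Write $d=q-p$ and $\rho=f(p)f(q)$. Substitute $x=(1-s')y$ in the definition of $Z$. For fixed $s'$, the second causal power increases with $y$, so
\[
Z(s,t)=\int_0^s\int_0^{q(s',t)}2y\,f\big((1-s')y\big)f(y)\,dy\,ds',
\]
where $q(s',t)$ is given by \eqref{inverse}. Differentiating in $s$ gives the first formula below. The reflection $(x,y)\mapsto(1-y,1-x)$ exchanges $s$ and $t$ and gives the second:
\begin{align*}
Z_s&=q^2\rho\,I,& I&=\frac1\rho\int_0^12\tau\,f(\tau p)f(\tau q)\,d\tau,\\
Z_t&=(1-p)^2\rho\,K,& K&=\frac1\rho\int_0^12(1-\tau)\,f\big(p+\tau(1-p)\big)f\big(q+\tau(1-q)\big)\,d\tau.
\end{align*}
Since $\partial q/\partial t=q(1-p)^2/d$, the density of the causal powers is
\[
Z_{st}=2q\rho\,\frac{\partial q}{\partial t}=\frac{2q^2(1-p)^2\rho}{d}.
\]
Hence $2Z_sZ_t=d\rho\,IK\cdot Z_{st}$, and \eqref{cross} is equivalent to
\begin{equation}\label{triangle}
Z\ge d\rho\,IK+B^2.
\end{equation}
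This inequality compares the mass of $T(P)$ with the product of weighted averages along its two upper edges. We prove it in Appendix A.

\subsection{If $f$ is log-concave, then the moments of $Z$ are at least their uniform values.}\label{Moments}

Let $Q$ be a random harmful stratum. We show that for every integer $m\ge1$ and every $P$, including the corner,
\begin{equation}\label{moment}
\E\big[Z(Q)^m\one\{Q\prec P\}\big]\ge\frac{2\,Z(P)^{m+1}}{(m+1)(m+2)}+\frac m{m+2}\,\E\big[Z(Q)^{m-1}B(Q)^2\one\{Q\prec P\}\big].
\end{equation}

Suppose first that $f$ is smooth. By \eqref{cross},
\begin{align*}
(Z^{m+1})_{st}&=(m+1)Z^mZ_{st}+m(m+1)Z^{m-1}Z_sZ_t\\
&\le\frac{(m+1)(m+2)}2\Big(Z^m-\frac m{m+2}Z^{m-1}B^2\Big)Z_{st}.
\end{align*}
Integrate over $(0,s)\times(0,t)$. The left side is nonnegative, and $Z$ extends continuously to the closed square and vanishes on the axes. So the left side integrates to $Z(s,t)^{m+1}$. Since $Z_{st}$ is the density of the causal powers, we obtain \eqref{moment}.

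For general $f$, extend it by zero and convolve it with centered normal densities whose variances tend to zero. Convolution preserves log-concavity. [12] Restricting to $[0,1]$ and renormalizing gives smooth log-concave densities that converge to $f$ in $L^1$. The corresponding laws of $Q$ converge in total variation. The corresponding functions $Z$ and $B$ are bounded by $1$ in absolute value and converge uniformly. The relation $\prec$ does not depend on the density, so \eqref{moment} passes to the limit.

\subsection{If one moment equals its uniform value, then $f$ is uniform.}\label{Equality}

Taking $P=(0,1)$ in \eqref{moment} gives
\begin{equation}\label{corner}
\E\big[Z(Q)^m\big]\ge\frac2{(m+1)(m+2)}.
\end{equation}
Suppose that equality holds for some $m\ge1$. Let $(L,U)$ be the interior of the support of $f$, on which $f$ is positive and continuous. For $L<p<q<U$ we have $Z(p,q)>0$. So \eqref{moment} and the continuity of $B$ force
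\[
\int_p^q(2x-p-q)f(x)\,dx=0\qquad\text{whenever }L<p<q<U.
\]
Differentiating in $p$ and in $q$ gives $(q-p)f(p)=\int_p^qf=(q-p)f(q)$. Thus $f$ is uniform on $(L,U)$.

The triangle with vertices $(L,L)$, $(U,U)$, and $P$ lies in $T(P)$, so $Z(P)\ge(q-p)/(U-L)$. If $L>0$, the midpoint of $(L,L)$ and $P$ is interior to both $T(P)$ and $(L,U)^2$, so this inequality is strict. The same holds if $U<1$. But $(q-p)/(U-L)$ has density $2(1-z)$, so its $m$th moment is the right side of \eqref{corner}. Equality therefore requires $L=0$ and $U=1$.

\subsection{The bound holds for the $r$ most affected strata.}\label{Top}

The two relative risks have the same top $r$ list exactly when there are distinct indices $i_1,\ldots,i_r$ such that
\[
P_{i_r}\prec\cdots\prec P_{i_1}\quad\text{and every other stratum is}\prec P_{i_r}.
\]
In that case, all six measures have this list. [2] The events for the $k!/(k-r)!$ choices of indices are disjoint and equally likely. Define
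\[
V_0=Z^{k-r},\qquad V_{i+1}(P)=\E\big[V_i(Q)\one\{Q\prec P\}\big].
\]
Integrating out the strata from the bottom up shows that each event has probability $V_r(0,1)$.

We now apply \eqref{moment} repeatedly, dropping its last term. (For $m=0$, identity \eqref{uniform} holds for every density by the definition of $Z$.) This gives
\[
V_r(0,1)\ge\prod_{m=k-r}^{k-1}\frac2{(m+1)(m+2)}=\frac{2^r\,(k-r)!\,(k-r+1)!}{k!\,(k+1)!}.
\]
Multiplying by $k!/(k-r)!$ proves the bound in (b).

For uniform risks, every step is an equality by \eqref{uniform}. The last step is \eqref{corner} with $m=k-1\ge1$. By Section \ref{Equality}, it is strict for every other log-concave density.

\subsection{The bound holds for all $k$ strata, whatever their directions of effect.}

Part (b) with $r=k$ shows that $a_j\ge2^j/(j+1)!$ for $j\ge2$, and equality holds trivially for $j=0,1$. By \eqref{mix} and Vandermonde's identity,
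\[
\pi_k\ge\sum_{j=0}^k\binom kj\frac1{(j+1)!\,(k-j+1)!}
=\frac1{(k+2)!}\sum_{j=0}^k\binom kj\binom{k+2}{j+1}
=\frac1{(k+2)!}\binom{2k+2}{k+1}.
\]
The right side is $C_{k+1}/(k+1)!$. Equality holds for uniform risks. For any other log-concave density, the term $j=k$ makes the inequality strict. This proves (a). \hfill$\square$

\subsection{Conclusion}

Table \ref{Bounds} compares the theorem with the bound \eqref{free}, which needs no shape assumption. The proof also quantifies the gain over $5/6$. Since $\pi_2=\frac12+\E[Z(Q)]$, inequality \eqref{moment} with $m=1$ gives
\[
\pi_2\ge\frac56+\frac13\,\E\big[B(Q)^2\big].
\]

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
Number of strata & 2 & 3 & 4 & 5\\
\midrule
Minimum over log-concave densities & $5/6$ & $7/12$ & $7/20$ & $11/60$\\
Infimum over unimodal densities, or over all densities & $2/3$ & $4/15$ & $8/105$ & $16/945$\\
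\bottomrule
\end{tabular}
\caption{Sharp lower bounds on the probability that all six effect measures agree, when the risks are independent and identically distributed.}
\label{Bounds}
\end{table}

\section{Discussion}

Uniform risks were adopted in earlier work for want of a better model. Among independent draws from a common log-concave density, they turn out to be the model least favorable to agreement. Within the $\mathrm{Beta}(\lambda,1)$ family, the bound $5/6$ fails exactly when log-concavity does.

\subsection{Relation to existing literature}

Two harmful strata disagree exactly when they are in convex position together with $(0,0)$ and $(1,1)$. The two-strata problem is thus a version of Sylvester's four-point problem with two points fixed. For uniform points in a triangle, the probability of this event is $1/3$. This is the two-point case of the convex-chain formula of B\'ar\'any, Rote, Steiger, and Zhang, and it is equivalent to $\pi_2=5/6$. [13]

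The closest extremal result we know is due to Marckert and Morin. Among uniform distributions on convex regions with a fixed base, they show that a triangle \emph{minimizes} this probability. [14] We keep the triangle and vary a log-concave product density on it, and the uniform distribution then \emph{maximizes} the probability. For more than two strata, agreement and convex position are no longer complementary events. We have not found the inequality \eqref{cross}, or the exact value of $\pi_k$ for uniform risks and $k\ge3$, in earlier work.

\subsection{How to apply}

Bounds for an unknown density can be averaged. Suppose that each study has its own log-concave density, and that risks are independent given that density. Both bounds in the theorem then hold across studies. This allows strong correlation among risks from the same study, as when some studies concern rare outcomes and others common ones.

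The theorem does not cover additional dependence between the two risks of a stratum, such as the tent model of [2, Appendix D]. Nor does it cover different distributions for control and exposed risks. Section \ref{Dependent} shows that either change can make agreement much rarer. It remains prudent to report both relative risks, as [2] recommends.

\subsection{Future Research}
\begin{itemize}
\item The proofs of the lower bounds use the distribution of a harmful stratum only through \eqref{moment}, which follows from a cross-ratio of at least $2$. It would be useful to identify models of dependent risks that have this property.
\item We do not know whether uniform and log-concave risks can be coupled so that every pair of strata that agrees in the first model also agrees in the second. Such a coupling would make uniform risks the worst case for every increasing notion of agreement.
\end{itemize}

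\section*{Appendix A}

In this appendix, we prove \eqref{triangle}. The idea is to hold the stratum fixed and widen the base of its triangle, always taking care to move the end that is farther from the stratum.

Extend $\log f$ to the real line along its tangents at $0$ and $1$. Let $g(x)=f(p+dx)/\sqrt\rho$ and $\varphi=\log g$. Then $\varphi$ is concave and continuously differentiable, and $g(0)g(1)=1$. For $u,v\ge0$, let $T_{u,v}$ be the triangle with vertices $(-u,-u)$, $(0,1)$, and $(1+v,1+v)$. Define
\begin{align*}
M(u,v)&=2\iint_{T_{u,v}}g(x)g(y)\,dx\,dy,\\
G(\tau)&=g\big(-u(1-\tau)\big)\,g\big(\tau-u(1-\tau)\big),& I(u)&=\int_0^12\tau\,G(\tau)\,d\tau,\\
H(\tau)&=g\big(\tau(1+v)\big)\,g(1+\tau v),& K(v)&=\int_0^12(1-\tau)H(\tau)\,d\tau,
\end{align*}
and let
\[
\Delta(u,v)=M(u,v)-(1+u+v)\,I(u)K(v),\qquad b=\int_0^1(2x-1)g(x)\,dx.
\]
At $u=p/d$ and $v=(1-q)/d$, these $I$ and $K$ are the quantities of Section \ref{Pointwise}. Moreover,
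\[
1+u+v=1/d,\qquad Z=d^2\rho\,M,\qquad B^2=d^2\rho\,b^2.
\]
So it suffices to show that $\Delta(u,v)\ge b^2$ for all $u,v\ge0$.

\subsection*{Proof that $\Delta(0,0)=b^2$}

By symmetry of the integrand, $M(0,0)=(\int_0^1g)^2$. Since $g(0)g(1)=1$,
\[
\Delta(0,0)=\Big(\int_0^1g(x)\,dx\Big)^2-4\int_0^1x\,g(x)\,dx\int_0^1(1-x)g(x)\,dx=b^2.
\]

\subsection*{Proof that $\partial_u\Delta\ge0$ when $u\ge v$}

As $u$ grows, the left edge of the triangle sweeps out the points
\[
x=-u(1-\tau),\qquad y=\tau-u(1-\tau),
\]
with area element $(1-\tau)\,d\tau\,du$. Hence
\[
\partial_uM=J,\qquad\text{where}\quad J=\int_0^12(1-\tau)G(\tau)\,d\tau.
\]
Along this edge, put $\alpha(\tau)=\varphi'(x)$ and $\beta(\tau)=\varphi'(y)$. Since $x\le y$, we have $\alpha\ge\beta$. Also put $\gamma=(1+v)\alpha+v\beta$. With $G'$ denoting the derivative in $\tau$,
\[
\partial_uG=-(1-\tau)(\alpha+\beta)G,\qquad \frac{G'}G=u\alpha+(1+u)\beta,\qquad (1+u+v)(\alpha+\beta)=\frac{G'}G+\gamma.
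\]
Integration by parts gives $\int_0^12\tau(1-\tau)G'\,d\tau=I-J$. Therefore
\[
I+(1+u+v)I'(u)=I-(I-J)-\int_0^12\tau(1-\tau)\gamma G\,d\tau=\int_0^12(1-\tau)(1-\tau\gamma)G\,d\tau,
\]
and so
\begin{equation}\label{derivative}
\partial_u\Delta=\int_0^12(1-\tau)G\,d\tau-K\int_0^12(1-\tau)(1-\tau\gamma)G\,d\tau.
\end{equation}

Set $c=(1+v)\varphi'(0)+v\varphi'(1)$ and $\theta=(1+2v)/(1+2u)$. Because $u\ge v$, we have $0<\theta\le1$. Note that $H(0)=1$ and
\[
\frac{H'}H=(1+v)\,\varphi'\big(\tau(1+v)\big)+v\,\varphi'(1+\tau v).
\]
Since $\varphi'$ is nonincreasing, we get two chains of inequalities:
\begin{itemize}
\item We have $x\le0\le\tau(1+v)$ and $y\le1\le1+\tau v$. Hence $H'/H\le c\le\gamma$.
\item We have $y\le\tau(1+v)\le1+\tau v$ and $\alpha\ge\beta$. Hence
\[
\frac{H'}H\le(1+2v)\beta\le\theta\,\frac{G'}G\le(1+2v)\,\frac{\alpha+\beta}2\le\gamma.
\]
\end{itemize}
These are the hypotheses of the lemma in Appendix B, which says that \eqref{derivative} is nonnegative.

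\subsection*{Proof that $\Delta(u,v)\ge b^2$}

Replacing $g(x)$ by $g(1-x)$ exchanges $u$ with $v$ and $I$ with $K$. So $\partial_v\Delta\ge0$ when $v\ge u$. The formulas for the two partial derivatives show that $\Delta$ is continuously differentiable.

Starting from $(0,0)$, increase both coordinates together until they reach $\min\{u,v\}$. Both partial derivatives are nonnegative along this segment. Then increase the remaining coordinate to its final value. It is the larger coordinate throughout this second segment, so $\Delta$ again does not decrease. Hence $\Delta(u,v)\ge\Delta(0,0)=b^2$. \hfill$\square$

\section*{Appendix B}

\textbf{Lemma.} \emph{Let $G$ and $H$ be positive, continuously differentiable functions on $[0,1]$ with $H(0)=1$. Let $\gamma$ be continuous, let $c$ be real, and let $0<\theta\le1$. Suppose that, throughout $[0,1]$,}
\[
\frac{H'}H\le c\le\gamma\qquad\text{\emph{and}}\qquad\frac{H'}H\le\theta\,\frac{G'}G\le\gamma.
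\]
\emph{Then}
\begin{equation}\label{lemma}
\int_0^12(1-\sigma)H(\sigma)\,d\sigma\cdot\int_0^1(1-\tau)\big(1-\tau\gamma(\tau)\big)G(\tau)\,d\tau\le\int_0^1(1-\tau)G(\tau)\,d\tau.
\end{equation}

In both cases below, we use the bound $H(\tau)\le e^{c\tau}$.

\subsection*{Proof when $c\ge0$}

We have $1-\tau\gamma(\tau)\le1-c\tau\le e^{-c\tau}$. Since $\int_0^12(1-\sigma)\,d\sigma=1$, the left side of \eqref{lemma} minus the right side is at most
\[
\int_0^1\!\!\int_0^12(1-\sigma)(1-\tau)\,G(\tau)\big(H(\sigma)e^{-c\tau}-1\big)\,d\sigma\,d\tau.
\]
The weight $2(1-\sigma)(1-\tau)$ is symmetric. So it suffices to show, for $\tau<\sigma$, that
\begin{equation}\label{pair}
G(\tau)(X-1)+G(\sigma)(Y-1)\le0,\qquad\text{where}\quad X=H(\sigma)e^{-c\tau},\quad Y=H(\tau)e^{-c\sigma}.
\end{equation}
The bound on $H$ gives $Y\le e^{-c(\sigma-\tau)}\le1$ and $XY\le1$. Together with $H'/H\le\theta G'/G$, it also gives
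\[
X\le\frac{H(\sigma)}{H(\tau)}\le\Big(\frac{G(\sigma)}{G(\tau)}\Big)^\theta.
\]
If $X\le1$, then \eqref{pair} is immediate. If $X>1$, then $G(\sigma)/G(\tau)\ge X^{1/\theta}\ge X$, so
\[
G(\tau)(X-1)\le G(\sigma)(1-1/X)\le G(\sigma)(1-Y).
\]
This is \eqref{pair}.

\subsection*{Proof when $c<0$}

Since $e^{c\sigma}\le(1-c\sigma/3)^{-3}$, the first factor in \eqref{lemma} is at most
\[
\int_0^1\frac{2(1-\sigma)}{(1-c\sigma/3)^3}\,d\sigma=\frac1{1-c/3}.
\]
That factor is positive, so it suffices to bound the second factor by $(1-c/3)\int_0^1(1-\tau)G\,d\tau$. Equivalently, we must show that
\begin{equation}\label{goal}
-c\int_0^1(1-\tau)\big(\tau-\tfrac13\big)G\,d\tau\le\int_0^1\tau(1-\tau)(\gamma-c)G\,d\tau.
\end{equation}

Put $\kappa=-c/\theta>0$ and $N(\tau)=e^{\kappa\tau}G(\tau)$. Both $0$ and $\theta N'/N=\theta G'/G-c$ are at most $\gamma-c$. Writing $N'_+=\max\{N',0\}$, we therefore have
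\begin{equation}\label{positive}
\theta\,e^{-\kappa\tau}N'_+\le(\gamma-c)G.
\end{equation}
Next, define
\[
\eta(\tau)=\kappa\int_\tau^1(1-z)\big(z-\tfrac13\big)e^{-\kappa z}\,dz,
\]
so that the left side of \eqref{goal} equals $\theta\int_0^1(-\eta')N\,d\tau$. This function has two properties that we need.
\begin{itemize}
\item \emph{There is a $\tau_0\in[0,\frac13)$ such that $\eta(\tau_0)=0$, $\eta'\ge0$ on $[0,\tau_0]$, and $\eta\ge0$ on $[\tau_0,1]$.} Indeed,
\[
\eta(0)\le\kappa e^{-\kappa/3}\int_0^1(1-z)\big(z-\tfrac13\big)\,dz=0,
\]
while $\eta$ increases on $[0,\frac13]$ and is positive on $[\frac13,1)$.
\item \emph{We have $\eta(\tau)\le\tau(1-\tau)e^{-\kappa\tau}$ on $[0,1]$.} The right side minus the left side is nonnegative at $0$ and vanishes at $1$. Its derivative is
\[
e^{-\kappa\tau}\big(1-2\tau-\kappa(1-\tau)/3\big).
\]
The factor in parentheses is affine and is negative at $\tau=1$. So the difference either decreases throughout, or increases and then decreases. In both cases it is nonnegative.
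\end{itemize}
We use the first property, integrate by parts with $\eta(\tau_0)=\eta(1)=0$, and then use the second property:
\[
\int_0^1(-\eta')N\,d\tau\le\int_{\tau_0}^1(-\eta')N\,d\tau=\int_{\tau_0}^1\eta N'\,d\tau\le\int_0^1\tau(1-\tau)e^{-\kappa\tau}N'_+\,d\tau.
\]
Multiplying by $\theta$ and applying \eqref{positive} gives \eqref{goal}. \hfill$\square$

\end{document}
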